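# A SHORT CONVERGENCE PROOF FOR AN EXTRAGRADIENT ALGORITHM FOR BILEVEL VARIATIONAL INEQUALITIES, WITH CORRECTED HYPOTHESES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of a corrected form of P. N. Anh's strong convergence theorem for bilevel variational inequalities in a real Hilbert space. The upper mapping is strongly monotone, the lower mapping is monotone, and both are Lipschitz. The printed theorem is false for two reasons. The Lipschitz inequality for the lower mapping is also needed when one point is infeasible, and the inner stepsizes $\delta_j$ must be related to the anchoring weights $\epsilon_j$. With that inequality and the weakest possible such relation, we show that every run of the algorithm converges strongly. The outer iteration is handled by one contraction estimate, valid on the whole original range of outer stepsizes. We also prove that the inner limits which a run requires exist whenever $\epsilon_j=o(\delta_j^2)$.

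*2020 Mathematics Subject Classification.* 65K15, 47J20.

*Key words and phrases.* Bilevel variational inequalities, extragradient algorithm, contraction, strong convergence.

## 1. INTRODUCTION

Throughout, $C$ is a nonempty closed convex set in a real Hilbert space $\mathcal H$, and $F:C\to\mathcal H$, $G:\mathcal H\to\mathcal H$ are given mappings. Put
$$S=\operatorname{Sol}(G,C)=\{u\in C\mid \langle G(u),c-u\rangle\ge0\ \ \forall c\in C\}.$$
The *bilevel variational inequality* (BVI) asks for a point
$$x^*\in S\quad\text{with}\quad\langle F(x^*),x-x^*\rangle\ge0\quad\forall x\in S.$$
For $G=0$ this is an ordinary variational inequality. For gradients of convex functions, it is the problem of minimizing one function over the minimizers of another.

The obstacle to computation is that one cannot project onto $S$ directly. Following Anh, Kim and Muu [2], Anh [1] approximates this projection by an inner loop, which combines Korpelevich's extragradient step [8] with Halpern's anchoring [7]. Samadi and Yousefian [11] also use inexact projections onto $S$, for nonconvex objectives. Other methods for (BVI) can be found in [3, 5, 11]. These papers analyze different iterations, and the only convergence proof we know for Anh's algorithm is that of [1, Theorem 3.8].

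That proof takes the convergence of the inner loop from Yao, Liou and Yao [13]. It then establishes boundedness and the vanishing of several residuals, using three further quoted lemmas on sequences. Its final estimate needs $\lambda<2\beta/L_1^2$, and its Lemma 3.5 needs $\lambda_k$ to stay away from $1/L_2$, although the algorithm allows equality in both places.

We use the following assumptions, with $\beta,L_1,L_2>0$:

- (A₁) On $C$, the mapping $G$ is monotone and $F$ is $\beta$-strongly monotone.
- (A₂) $\|F(x)-F(y)\|\le L_1\|x-y\|$ for all $x,y\in C$.
- (A₃) $\|G(x)-G(y)\|\le L_2\|x-y\|$ for all $x\in\mathcal H$, $y\in C$.
- (A₄) (BVI) has a solution $x^*$.

By strong monotonicity, $x^*$ is unique. For the stepsizes $\delta_j$ and weights $\epsilon_j$ of the inner loop we assume
$$\sup_{N\ge0}\ \frac{\delta_0+\dots+\delta_N}{\epsilon_0+\dots+\epsilon_N}=\infty.\tag{D}$$

These hypotheses add to those of [1] in two places, because **the theorem as printed there is false**. First, [1] states (A₃) only for $x,y\in C$, but applies it in its Lemma 3.2 to iterates that need not lie in $C$. Second, (D) is absent from [1]. Remarks 2.3 and 2.4 give a counterexample for each omission. In fact, the theorem fails for *every* choice of inner parameters that violates (D), so this condition excludes no valid choice.

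Under (A₁)–(A₄) and (D), Theorem 3.3 gives all the conclusions of [1, Theorem 3.8] for every run of the algorithm, including the endpoint stepsizes. After identifying the inner limit by a telescoping sum, we prove
$$\|x^{k+1}-x^*\|\le\rho\|x^k-x^*\|+\bar\epsilon_k$$
with an explicit $\rho<1$, and everything follows from this. No convergence theorem or lemma on sequences is quoted. Corollary 3.4 shows that the algorithm can always be run if $\epsilon_j=o(\delta_j^2)$.

## 2. PRELIMINARIES

**Definition 2.1.** A mapping $\varphi:C\to\mathcal H$ is *$\beta$-strongly monotone* if
$$\langle\varphi(x)-\varphi(y),x-y\rangle\ge\beta\|x-y\|^2\quad\forall x,y\in C,$$
and *monotone* if this holds with $\beta=0$. For a nonempty closed convex set $K$, the point of $K$ nearest to $x$ is written $Pr_K(x)$.

We need two textbook facts about projections (see [4]):

- (P₁) $p=Pr_K(x)$ if and only if $p\in K$ and $\langle x-p,c-p\rangle\le0$ for all $c\in K$.
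- (P₂) If $p=Pr_K(x)$ and $q=Pr_K(y)$, then $\|p-q\|^2+\|(p-q)-(x-y)\|^2\le\|x-y\|^2$. In particular, $Pr_K$ is nonexpansive.

We also use Minty's description [10] of the lower solution set:
$$S=\{u\in C\mid\langle G(c),u-c\rangle\le0\ \ \forall c\in C\}.\tag{2.1}$$
Monotonicity gives the inclusion $\subset$. For the converse, replace $c$ by $u+t(c-u)$, divide by $t$ and let $t\downarrow0$. By (2.1), $S$ is closed and convex, and by (A₄) it is nonempty.

**Algorithm 2.2** (Anh [1]). Fix $x^0\in\mathcal H$, $0<\lambda\le2\beta/L_1^2$, and positive parameter sequences with
$$\begin{cases}0<m\le\alpha_k\le n<1,\quad\lambda_k\le1/L_2,\quad\sum_k\bar\epsilon_k<\infty,\\[2pt]
\epsilon_j+\beta_j+\gamma_j=1,\quad\delta_j\to0,\quad\epsilon_j\to0,\quad\sum_j\epsilon_j=\infty,\quad\limsup_j\beta_j<1.\end{cases}$$
For $k=0,1,\dots$, perform the following steps.

*Step 1.* Put $y^k=Pr_C(x^k-\lambda_kG(x^k))$ and $z^k=Pr_C(x^k-\lambda_kG(y^k))$.

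*Step 2.* Starting from $u_0=a=z^k-\lambda F(z^k)$, put, for $j\ge0$,
$$\begin{cases}v_j=Pr_C(u_j-\delta_jG(u_j)),\\ w_j=Pr_C(u_j-\delta_jG(v_j)),\\ u_{j+1}=\epsilon_ja+\beta_ju_j+\gamma_jw_j.\end{cases}$$

*Step 3.* Take $h^k$ within distance $\bar\epsilon_k$ of $\lim_ju_j$, and put $x^{k+1}=\alpha_kx^k+(1-\alpha_k)h^k$.

We suppress the index $k$ in the inner loop. We have dropped the requirement $0<\liminf\beta_j<\limsup\beta_j$ of [1], which we do not need, and the test that stops the iteration when $x^k=x^*$. A *run* is a family of sequences generated by these steps. As in [1], generating $x^{k+1}$ presupposes that the limit in Step 3 exists.

**Remark 2.3** (Condition (D) is necessary). Take $\mathcal H=C=\mathbb R$, $G(x)=x$, $F(x)=x-1$ and $\lambda=\beta=L_1=L_2=1$. Then $S=\{0\}$ and $x^*=0$. For every $k$ the inner loop is
$$u_0=1,\qquad u_{j+1}-u_j=\epsilon_j(1-u_j)-\gamma_j\delta_j(1-\delta_j)u_j.$$
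Suppose that the supremum in (D) is $M<\infty$. If $u_j\to0$, then $u_{j+1}-u_j\ge\epsilon_j/2-\delta_j/(4M)$ for large $j$. Summation gives $u_j\to\infty$, a contradiction. Hence either Step 3 cannot be performed, or $u_j\to u\ne0$. In the latter case $x^k=h^k=u$ defines a run that does not converge to $x^*$.

The latter case occurs under all the conditions printed in [1]. Let $\epsilon_j=1/(j+3)$ and $\delta_j=\epsilon_j^2$, and let $\beta_j$ alternate between $1/4$ and $1/2$. Then (D) fails and $u_j\in[0,1]$. The sequence $u_j+\sum_{i<j}\delta_i$ is nondecreasing and bounded, so $u_j$ converges. This disproves Lemma 3.1 and Theorem 3.8 of [1], as well as the result of [13] in the form quoted in [1].

**Remark 2.4** (Lipschitz continuity on $C$ alone is insufficient). Take $\mathcal H=\mathbb R$, $C=[0,\infty)$ and $F(x)=x$, with $G=0$ on $C$ and $G=-1$ elsewhere. Then $x^*=0$. Let $\lambda=\lambda_k=\beta=L_1=L_2=1$ and $x^0=-1$. For any inner parameters there is a run with $z^k=u_j=h^k=0$ and $x^{k+1}=\alpha_kx^k<0$. In this run $y^k=x^k+1\to1\ne x^*$.

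## 3. CONVERGENCE RESULTS

Assumptions (A₁)–(A₄) are in force throughout this section. The first lemma is the classical extragradient inequality (see [6, 8]), stated at an arbitrary point of $C$.

**Lemma 3.1.** *Let $x\in\mathcal H$, $\tau>0$, $y=Pr_C(x-\tau G(x))$ and $z=Pr_C(x-\tau G(y))$. For every $c\in C$,*
$$\|z-c\|^2\le\|x-c\|^2-(1-\tau^2L_2^2)\|x-y\|^2-2\tau\langle G(c),y-c\rangle.\tag{3.1}$$
*In particular, $\|z-c\|\le\|x-c\|$ if $c\in S$ and $\tau\le1/L_2$.*

*Proof.* By (P₁),
$$\langle x-z,c-z\rangle\le\tau\langle G(y),c-z\rangle,\qquad\langle x-y,z-y\rangle\le\tau\langle G(x),z-y\rangle.$$
Twice the sum of these inequalities reads
$$\|z-c\|^2-\|x-c\|^2+\|x-y\|^2+\|z-y\|^2\le2\tau\langle G(y),c-y\rangle+2\tau\langle G(x)-G(y),z-y\rangle.$$
By monotonicity, the first term on the right is at most $2\tau\langle G(c),c-y\rangle$. By (A₃), the second is at most $\tau^2L_2^2\|x-y\|^2+\|z-y\|^2$. This proves (3.1). For $c\in S$ we have $\langle G(c),y-c\rangle\ge0$, which gives the last assertion. $\square$

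We apply this to the inner loop. A convex combination $\bar p=\sum t_ip_i$ satisfies
$$\|\bar p-c\|^2=\sum t_i\|p_i-c\|^2-\sum t_i\|p_i-\bar p\|^2.$$
Use this for $\bar p=u_{j+1}$, keep only the term $\epsilon_j\|a-u_{j+1}\|^2$ of the last sum, and bound $\|w_j-c\|^2$ by (3.1). The parameter conditions provide $\kappa>0$ such that $\gamma_j\ge\gamma_j(1-\delta_j^2L_2^2)\ge\kappa$ for large $j$. For these $j$ and all $c\in C$ we obtain
$$\begin{aligned}\|u_{j+1}-c\|^2\le{}&(1-\epsilon_j)\|u_j-c\|^2+\epsilon_j\big(\|a-c\|^2-\|a-u_{j+1}\|^2\big)\\&-\kappa\|u_j-v_j\|^2-2\gamma_j\delta_j\langle G(c),v_j-c\rangle.\end{aligned}\tag{3.2}$$
Summing this inequality, as one does in gap estimates such as [11, Theorem 1], identifies the inner limit.

**Lemma 3.2.** *If (D) holds and $u_j\to u$, then $u=Pr_S(a)$.*

*Proof.* We have $\gamma_j(w_j-u_j)=u_{j+1}-u_j-\epsilon_j(a-u_j)\to0$, so $u=\lim w_j\in C$. Since $\delta_jG(u_j)\to0$ by (A₃), also $v_j\to Pr_C(u)=u$.

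Suppose that $\langle G(c),u-c\rangle>0$ for some $c\in C$. By (3.2), there are $M,\eta>0$ such that, for large $j$,
$$\|u_{j+1}-c\|^2-\|u_j-c\|^2\le M\epsilon_j-\eta\delta_j.$$
Summation gives $\eta\sum_{j\le N}\delta_j\le M\sum_{j\le N}\epsilon_j+O(1)$, contrary to (D). Thus $u\in S$ by (2.1).

For $c\in S$, the second line of (3.2) is nonpositive, so
$$\|u_{j+1}-c\|^2-\|u_j-c\|^2\le\epsilon_j\big(-2\langle a-u,c-u\rangle+o(1)\big).$$
Since $\sum\epsilon_j=\infty$, summation forces $\langle a-u,c-u\rangle\le0$. By (P₁), $u=Pr_S(a)$. $\square$

We turn to the main result. For $\lambda<2\beta/L_1^2$ it is classical that $Pr_S(I-\lambda F)$ is a contraction (see [6]). The contraction factor appears in [1, (3.3)], where it is bounded by $1$. To obtain a contraction that includes the endpoint, we apply Lemma 3.1 at two points of $S$, namely the solution and the inner limit.

**Theorem 3.3.** *Assume (A₁)–(A₄) and (D), and put*
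$$\mu=\min\{1,\lambda^2\beta^2/2\},\qquad\rho=\sqrt{1-\mu m(1-n)}<1.$$
*Every run of Algorithm 2.2 satisfies*
$$\|x^{k+1}-x^*\|\le\rho\|x^k-x^*\|+\bar\epsilon_k\quad\forall k\ge0,\tag{3.3}$$
*and the sequences $\{x^k\}$, $\{y^k\}$, $\{z^k\}$ and $\{Pr_S(x^k)\}$ all converge strongly to $x^*$.*

*Proof.* Fix $k$, and write $\alpha=\alpha_k$ and $t=Pr_S(z^k-\lambda F(z^k))$. By Lemma 3.2, $\|h^k-t\|\le\bar\epsilon_k$. Set
$$X=x^k-x^*,\quad Z=z^k-x^*,\quad T=t-x^*,\quad W=Z-\lambda\big(F(z^k)-F(x^*)\big).$$
Lemma 3.1, with $c=x^*$ and with $c=t$, gives
$$\|Z\|\le\|X\|,\qquad\|Z-T\|\le\|X-T\|.\tag{3.4}$$
By (P₁), $x^*=Pr_S(x^*-\lambda F(x^*))$. Hence (P₂), (A₁) and (A₂) give
$$\|T\|^2+\|T-W\|^2\le\|W\|^2\le(1-2\lambda\beta+\lambda^2L_1^2)\|Z\|^2\le\|Z\|^2.\tag{3.5}$$
Strong monotonicity also gives $\|Z-W\|\ge\lambda\beta\|Z\|$, so
$$\|Z-T\|^2+\|T-W\|^2\ge\tfrac12\|Z-W\|^2\ge\mu\|Z\|^2.\tag{3.6}$$
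From (3.4)–(3.6),
$$\begin{aligned}\|\alpha X+(1-\alpha)T\|^2&=\alpha\|X\|^2+(1-\alpha)\big(\|T\|^2-\alpha\|X-T\|^2\big)\\
&\le\alpha\|X\|^2+(1-\alpha)\big(\|Z\|^2-\alpha\|T-W\|^2-\alpha\|Z-T\|^2\big)\\
&\le\alpha\|X\|^2+(1-\alpha)(1-\alpha\mu)\|Z\|^2\\
&\le\big(1-\mu\alpha(1-\alpha)\big)\|X\|^2\le\rho^2\|X\|^2.\end{aligned}$$
Since $x^{k+1}-x^*=\alpha X+(1-\alpha)T+(1-\alpha)(h^k-t)$, this proves (3.3).

Summing (3.3) shows that, for every $N$,
$$(1-\rho)\sum_{k=0}^N\|x^k-x^*\|\le\|x^0-x^*\|+\sum_{k=0}^\infty\bar\epsilon_k.$$
Therefore $x^k\to x^*$, and $z^k\to x^*$ by (3.4). Finally, $x^*=Pr_C(x^*-\lambda_kG(x^*))=Pr_S(x^*)$, so nonexpansiveness and (A₃) yield
$$\|y^k-x^*\|\le2\|x^k-x^*\|\to0,\qquad\|Pr_S(x^k)-x^*\|\le\|x^k-x^*\|\to0.\qquad\square$$

We do not claim that (D) alone guarantees the existence of the inner limits. The next result gives a condition that does. It holds, for example, for $\epsilon_j=1/(j+3)$ and $\delta_j=(j+3)^{-1/3}$. The proof adapts the usual weak cluster point argument for Halpern-type methods (see [9, 12]) to vanishing stepsizes.

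**Corollary 3.4.** *Assume (A₁)–(A₄), and let the parameters of Algorithm 2.2 also satisfy $\epsilon_j/\delta_j^2\to0$. Then the inner loop converges strongly for every $a\in\mathcal H$. Consequently, the algorithm is well defined for every $x^0$, and all the conclusions of Theorem 3.3 hold.*

*Proof.* Condition (D) holds because $\epsilon_j/\delta_j\to0$ and $\sum\epsilon_j=\infty$. It remains to prove that $u_j\to p:=Pr_S(a)$. Put
$$s_j=\|u_j-p\|^2,\qquad b_j=\|a-p\|^2-\|a-u_{j+1}\|^2-\frac{\kappa}{\epsilon_j}\|u_j-v_j\|^2.$$
By (3.2), $s_{j+1}\le(1-\epsilon_j)s_j+\epsilon_jb_j$ for large $j$. Since $b_j\le\|a-p\|^2$, the sequence $\{u_j\}$ is bounded.

Fix $\eta>0$ and suppose that $b_j>\eta$ along a subsequence. Along it, $\|u_j-v_j\|=O(\sqrt{\epsilon_j})=o(\delta_j)$. Since $\|w_j-v_j\|\le\delta_jL_2\|u_j-v_j\|$, we also have $\|u_j-w_j\|=o(\delta_j)$ and $u_{j+1}-u_j\to0$. After passing to a further subsequence, $v_j$ and $u_{j+1}$ converge weakly to a common point $u\in C$. For every $c\in C$, (3.1) gives, along this subsequence,
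$$2\langle G(c),v_j-c\rangle\le\frac{\|u_j-c\|^2-\|w_j-c\|^2}{\delta_j}\to0.$$
Thus $u\in S$ by (2.1). But $b_j>\eta$ and the weak lower semicontinuity of the norm give $\|a-u\|^2\le\|a-p\|^2-\eta$, which contradicts $p=Pr_S(a)$.

Hence, for all large $j$, we have $b_j\le\eta$ and therefore
$$s_{j+1}-\eta\le(1-\epsilon_j)(s_j-\eta).$$
Since $\prod(1-\epsilon_j)=0$, it follows that $\limsup s_j\le\eta$. As $\eta>0$ was arbitrary, $u_j\to p$. $\square$
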